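# A SELF-ADAPTIVE PARALLEL EXTRAGRADIENT METHOD FOR POSSIBLY INCONSISTENT SYSTEMS OF EQUILIBRIUM PROBLEMS IN HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finitely many pseudomonotone equilibrium problems in a Hadamard space under the usual convexity, Δ-upper semicontinuity and Lipschitz-type conditions. Each problem is assumed solvable, but no common solution is assumed. We give a self-adaptive parallel extragradient method, with a tolerance $\eta\ge0$, for minimizing over a closed convex set $\Gamma$ the sum of the squared distances to the unknown solution sets. If $\Gamma$ contains a common solution, the method converges strongly to the one nearest to the starting point. If $\Gamma$ is bounded and $\eta>0$, it always converges strongly, and its limit is optimal up to the factor $1+\eta$. If $\eta=0$ and the space is CAT($\kappa$) with $\kappa<0$, it converges strongly to an exact minimizer whenever there is one. Already in $\mathbb R^3$, no deterministic black-box method can dispense with either the factor $1+\eta$ or the boundedness of $\Gamma$ in the second statement.

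2020 Mathematics Subject Classification. 47J25; 47H09; 53C23; 90C33.

Key words and phrases. equilibrium problem; Hadamard space; extragradient method; inconsistent system; least-squares solution; strong convergence.

## 1. Introduction

Let $(\mathcal H,d)$ be a Hadamard space and let $\Upsilon:\mathcal H\times\mathcal H\to\mathbb R$ vanish on the diagonal. The associated equilibrium problem is

$$\text{find } x\in\mathcal H \text{ such that } \Upsilon(x,y)\ge0\quad\forall\,y\in\mathcal H, \tag{1}$$

and $EP(\Upsilon)$ is its solution set. Constrained problems are included, since a nonempty closed convex subset of $\mathcal H$ is again a Hadamard space. The extragradient step of Tran *et al.* [18], in metric form, sends $x$ to $w$, where

$$v=\arg\min_y\Big\{\Upsilon(x,y)+\frac{d^2(x,y)}{2\mu}\Big\},\qquad w=\arg\min_y\Big\{\Upsilon(v,y)+\frac{d^2(x,y)}{2\mu}\Big\}. \tag{2}$$

In Hadamard spaces, Khatibzadeh and Mohebbi [14] proved Δ-convergence of this method, and strong convergence after a Halpern regularization. A linesearch version is due to Iusem and Mohebbi [13], and a self-adaptive one to Aremu *et al.* [3].

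For a system $\Upsilon_1,\dots,\Upsilon_m$, put $S_i=EP(\Upsilon_i)$ and $\Omega=\bigcap_iS_i$. Hieu *et al.* [12] gave strongly convergent parallel methods in Hilbert spaces. In Hadamard spaces, Abass [1] applies (2) at a point $u_t$ to every $\Upsilon_i$, with a self-adaptive step size. The output $w_{t+1}$ farthest from $u_t$ is then used in the golden ratio average $u_{t+1}=\frac{\varphi-1}{\varphi}w_{t+1}\oplus\frac1\varphi u_t$, where $\varphi>1$. The main result there is the following, with conditions as listed in Section 2.

**Theorem 1.1** ([1, Theorem 3.3]). *If every $\Upsilon_i$ satisfies (B1)–(B4) and $\Omega\ne\emptyset$, then $\{w_t\}$ Δ-converges to a point of $\Omega$.*

All these results assume that the whole problem has a solution, as do results that relax monotonicity, such as [10]. For a system this is a strong assumption: two problems with the same unique solution can become inconsistent under an arbitrarily small perturbation. It is therefore natural to fix a closed convex set $\Gamma$, possibly $\mathcal H$ itself, and to seek a *least-squares solution*, that is, a point of

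$$\Lambda=\arg\min_{u\in\Gamma}\Phi(u),\qquad \Phi(u)=\sum_{i=1}^m d^2(u,S_i). \tag{3}$$

When $\Omega\cap\Gamma\neq\emptyset$, we have $\Lambda=\Omega\cap\Gamma$.

Combettes [9] treated such problems in Hilbert spaces using the projections onto the sets. Here the sets $S_i$ are unknown, so neither their projections nor $\Phi$ can be evaluated. The closest results known to us that avoid these projections are set in linear spaces. Aharoni *et al.* [2] find nearest points of two polyhedra. Censor *et al.* [7] do so for two intersections of convex sets in Euclidean space, under compactness and strict convexity assumptions. The hybrid steepest descent method minimizes a strongly convex function over a fixed point set [19]; for a merely convex function it approaches the solution set in finite dimensions [16].

For systems that satisfy (B1)–(B4) and have every $S_i\neq\emptyset$, our contributions are as follows.

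1. We give a method that, like that of [1], solves $2m$ proximal subproblems per iteration and needs no Lipschitz-type constant. Under the hypotheses of Theorem 1.1 it converges strongly.
2. The hypothesis $\Omega\ne\emptyset$ can be dropped in every Hadamard space when $\Gamma$ is bounded. For any prescribed $\eta>0$, the method converges strongly to a point $q\in\Gamma$ with $\Phi(q)\le(1+\eta)\min_\Gamma\Phi$. Thus $q$ is an exact common solution whenever $\Gamma$ contains one.
3. In CAT($\kappa$) spaces with $\kappa<0$, the method with $\eta=0$ converges strongly to a point of $\Lambda$ whenever $\Lambda\ne\emptyset$. Neither boundedness nor local compactness is needed.
4. The restrictions in items 2 and 3 cannot be removed by any deterministic black-box method. Moreover, in $\ell^2$ no such method guarantees strong convergence to the least-squares solution, even when that solution is unique.

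Several ingredients are borrowed: the product space formulation [9], vanishing steps for an upper-level objective [19], cyclic geodesic averaging [4], anchoring [11], expanding truncations [8], and the step size rule of [1]. Item 1 is a result of a familiar kind. To our knowledge, items 2–4 are new. Item 2 rests on an anchor weight that tends to zero exactly when the system is consistent on $\Gamma$, and item 3 on the strict contraction of projections in negative curvature.

Section 2 collects the tools, and Section 3 contains the algorithm and its analysis. Section 4 gives examples showing that the results are sharp.

## 2. Preliminaries

The following standard facts can be found in [5, Chapters 1–3] and [6, Part II]. A Hadamard space is a complete CAT(0) space. It is *proper* if closed balls are compact. We write $(1-\beta)x\oplus\beta y$ for the point of the geodesic $[x,y]$ at distance $\beta d(x,y)$ from $x$. For all points and all $\beta\in[0,1]$,

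$$d^2((1-\beta)x\oplus\beta y,z)\le(1-\beta)d^2(x,z)+\beta d^2(y,z)-\beta(1-\beta)d^2(x,y), \tag{4}$$

$$d^2(x,z)+d^2(y,w)\le d^2(x,y)+d^2(y,z)+d^2(z,w)+d^2(w,x). \tag{5}$$

If $C$ is nonempty, closed and convex, then $d(\cdot,C)$ is convex, the metric projection $P_C$ is nonexpansive, and

$$d^2(x,y)\ge d^2(x,P_Cx)+d^2(P_Cx,y)\qquad\forall\,y\in C. \tag{6}$$

A family of bounded closed convex sets with the finite intersection property has a common point. If $f:\mathcal H\to\mathbb R$ is convex and lower semicontinuous and $\mu>0$, then $f+\frac1{2\mu}d^2(x,\cdot)$ has a unique minimizer $p$, and

$$2\mu[f(y)-f(p)]\ge d^2(x,p)+d^2(p,y)-d^2(x,y)\qquad\forall\,y\in\mathcal H. \tag{7}$$

A bounded sequence $\{x_n\}$ Δ-converges to $x$ if and only if $P_{[x,y]}x_n\to x$ for every $y$. Every bounded sequence has a Δ-convergent subsequence, and a closed convex set contains the Δ-limits of its sequences. Strong (metric) convergence implies Δ-convergence, and the converse holds in proper spaces.

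We need a quantitative form of the fact that projections contract strictly in negative curvature.

**Lemma 2.1.** *Let $\mathcal H$ be CAT($\kappa$) with $\kappa<0$. There is a continuous function $\omega:[0,\infty)^2\to[0,\infty)$, positive on $(0,\infty)^2$, such that the projection $P$ onto any nonempty closed convex set satisfies*

$$d^2(x,y)\ge d^2(Px,Py)+\omega\big(d(x,Px),\,d(Px,Py)\big)\qquad\forall\,x,y\in\mathcal H.$$

*Proof.* Rescale so that $\kappa=-1$, and put $h=d(x,Px)$ and $l=d(Px,Py)$. By (5),

$$d^2(x,Py)+d^2(y,Px)\le d^2(x,y)+d^2(y,Py)+l^2+h^2 .$$

By (6), $d^2(y,Px)\ge d^2(y,Py)+l^2$. Hence $d^2(x,y)\ge d^2(x,Py)-h^2$.

If $h,l>0$, the Alexandrov angle at $Px$ between $x$ and $Py$ is at least $\pi/2$ [6, II.2.4]. The same then holds for the comparison angle in the hyperbolic plane [6, II.1.7]. The law of cosines gives $\cosh d(x,Py)\ge\cosh h\cosh l$, which is also true when $hl=0$. So we may take

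$$\omega(h,l)=\operatorname{arcosh}^2(\cosh h\cosh l)-h^2-l^2 .$$

This vanishes when $hl=0$. It is positive when $hl>0$, because strict convexity of $s\mapsto\cosh\sqrt s$ gives

$$\cosh h\cosh l=\tfrac12\cosh(h+l)+\tfrac12\cosh(h-l)>\cosh\sqrt{h^2+l^2}.\qquad\square$$

**Lemma 2.2.** *Let $\{x_n\}$ and $\{y_n\}$ Δ-converge to $x$ and $y$, and let $d(x_n,x)\to h$. Then:*

(i) *$\liminf d^2(x_n,p)\ge d^2(x,p)+h^2$ for every $p\in\mathcal H$;*

(ii) *$\liminf d(x_n,y_n)\ge d(x,y)$;*

(iii) *the inequality in (ii) is strict if $\mathcal H$ is CAT($\kappa$) with $\kappa<0$, $h>0$ and $x\ne y$.*

*Proof.* For (i), apply (6) to $x_n$ and $C=[x,p]$, and use $P_Cx_n\to x$. For $P=P_{[x,y]}$ we have $Px_n\to x$ and $Py_n\to y$. Nonexpansiveness gives (ii). Lemma 2.1 gives $\liminf d^2(x_n,y_n)\ge d^2(x,y)+\omega(h,d(x,y))$, and hence (iii). □

All bifunctions vanish on the diagonal. We use the conditions of [1]:

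- **(B1)** $\Upsilon(x,\cdot)$ is convex and lower semicontinuous for each $x$.
- **(B2)** $\limsup\Upsilon(x_n,y)\le\Upsilon(x,y)$ for each $y$ whenever $\{x_n\}$ Δ-converges to $x$.
- **(B3)** There are $g_1,g_2>0$ with $\Upsilon(x,z)-\Upsilon(x,y)-\Upsilon(y,z)\le g_1d^2(x,y)+g_2d^2(y,z)$ for all $x,y,z$.
- **(B4)** $\Upsilon(x,y)\ge0$ implies $\Upsilon(y,x)\le0$.

The next lemma is the classical argument of Minty and Ky Fan, included for completeness.

**Lemma 2.3.** *Under (B1), (B2) and (B4), the set $EP(\Upsilon)$ is closed and convex. It is nonempty if $\mathcal H$ is bounded.*

*Proof.* The sets $K(y)=\{x:\Upsilon(y,x)\le0\}$ are closed and convex, and they contain $EP(\Upsilon)$ by (B4). Conversely, let $x\in\bigcap_yK(y)$, and put $z=(1-\beta)x\oplus\beta y$ with $0<\beta<1$. Then

$$0=\Upsilon(z,z)\le(1-\beta)\Upsilon(z,x)+\beta\Upsilon(z,y)\le\beta\Upsilon(z,y).$$

Dividing by $\beta$ and letting $\beta\to0$, we get $\Upsilon(x,y)\ge0$ from (B2). Thus $EP(\Upsilon)=\bigcap_yK(y)$.

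Given $y_1,\dots,y_n$, let $b(\nu)$ be their barycenter with weights $\nu$ in the unit simplex. The map $b$ is continuous and satisfies Jensen's inequality [17, Section 6], so $0\le\sum_j\nu_j\Upsilon(b(\nu),y_j)$. By the Knaster–Kuratowski–Mazurkiewicz lemma, the closed sets $\{\nu:\Upsilon(b(\nu),y_j)\ge0\}$ have a common point. By (B4), its barycenter lies in every $K(y_j)$. So the sets $K(y)$ have the finite intersection property, which suffices when $\mathcal H$ is bounded. □

From now on $\Upsilon_1,\dots,\Upsilon_m$ satisfy (B1)–(B4), every $S_i$ is nonempty, and $\Gamma$ is nonempty, closed and convex. We write $P_i=P_{S_i}$. The function $\Phi$ is convex and continuous, so $\Lambda$ is closed and convex. It is nonempty if $\Gamma$ or some $S_i$ is bounded.

**Lemma 2.4.** *If $\mathcal H$ is CAT($\kappa$) with $\kappa<0$ and $\Omega\cap\Gamma=\emptyset$, then $\Lambda$ has at most one point.*

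*Proof.* Suppose that $z\ne z'$ lie in $\Lambda$. Then $\Phi$ is constant on $[z,z']$. Each $d(\cdot,S_i)$ is convex and the square function is strictly convex, so each $d(\cdot,S_i)$ is constant there. For some $i$ this constant is positive. The points $P_iz$ and $P_iz'$ then lie outside $[z,z']$, and their projections onto that segment are $z$ and $z'$. Lemma 2.1 yields $d(P_iz,P_iz')>d(z,z')$, contradicting the nonexpansiveness of $P_i$. □

## 3. Main results

The method keeps one point $x_t^i$ for each problem and one shared point $u_t$.

**Algorithm 3.1.** *Parallel extragradient method for possibly inconsistent systems.*

**Initialization:** Choose $o\in\Gamma$ and $\eta\ge0$. If $\eta=0$, put $\lambda=0$. The choice $\eta>0$ is allowed only for bounded $\Gamma$. In that case take $R>0$ with $d(o,\cdot)\le R$ on $\Gamma$, and put $\lambda=\eta/((1+\eta)R^2)$.

Choose $\alpha\in(0,1)$, numbers $\mu_1^i>0$, a summable sequence $\sigma_t\ge0$, a sequence $\beta_t\in(0,\frac12]$ and a nonincreasing sequence $\delta_t\in(0,1]$ with

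$$\beta_t\to0,\qquad\delta_t\to0,\qquad\sum_t\beta_t\delta_t=\infty .$$

For instance, take $\beta_t=\delta_t=(t+3)^{-1/2}$. Set $u_1=x_1^1=\dots=x_1^m=o$, $\varepsilon_0=1$ and $N=1$. For $t=1,2,\dots$ proceed as follows.

**Step 1:** For each $i$ in parallel, obtain $v_t^i$ and $w_t^i$ from (2) with $\Upsilon=\Upsilon_i$, $x=x_t^i$ and $\mu=\mu_t^i$. Put

$$r_t^i=d^2(x_t^i,v_t^i)+d^2(v_t^i,w_t^i),\qquad E_t^i=\Upsilon_i(x_t^i,w_t^i)-\Upsilon_i(x_t^i,v_t^i)-\Upsilon_i(v_t^i,w_t^i),$$

$$\mu_{t+1}^i=\begin{cases}\min\{\alpha r_t^i/(2E_t^i),\ \mu_t^i+\sigma_t\}&\text{if }E_t^i>0,\\ \mu_t^i+\sigma_t&\text{otherwise.}\end{cases}$$

**Step 2:** Put $p_t^0=u_t$ and, for $i=1,\dots,m$,

$$p_t^i=(1-\beta_t)p_t^{i-1}\oplus\beta_tw_t^i,\qquad \hat x_{t+1}^i=(1-\beta_t)w_t^i\oplus\beta_tp_t^{i-1}.$$

**Step 3:** With $r_t=\sum_ir_t^i$ and $V_t=\sum_id^2(p_t^{i-1},w_t^i)$, compute

$$\varepsilon_t=\min\{\varepsilon_{t-1},\ \delta_t+\lambda(V_t+r_t)\},\qquad \hat u_{t+1}=P_\Gamma\big((1-\beta_t\varepsilon_t)p_t^m\oplus\beta_t\varepsilon_t\,o\big). \tag{8}$$

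**Step 4:** If $\hat u_{t+1},\hat x_{t+1}^1,\dots,\hat x_{t+1}^m$ all lie within distance $N$ of $o$, accept them as $u_{t+1},x_{t+1}^1,\dots,x_{t+1}^m$. Otherwise *restart*: set $u_{t+1}=x_{t+1}^1=\dots=x_{t+1}^m=o$ and double $N$. No other quantity is reset.

Step 2 is the golden ratio averaging of [1] with $\varphi_t=1/(1-\beta_t)\to1$, applied in both directions. The middle term of $E_t^i$ is printed in [1] with its arguments interchanged; we use the order that matches (B3). The projection $P_\Gamma$ is explicit when $\Gamma$ is a ball or the whole space.

By induction $\delta_t\le\varepsilon_t\le\varepsilon_{t-1}\le1$, so the limit $\varepsilon=\lim\varepsilon_t$ exists. Note also that $u_t\in\Gamma$ and $d^2(x_t^i,w_t^i)\le2r_t^i$.

**Lemma 3.2.** *Let $c=(1-\alpha)/2$. There is $t_0$ such that, for each $i$:*

(a) *$d^2(w_t^i,s)\le d^2(x_t^i,s)-c\,r_t^i$ for all $t\ge t_0$ and $s\in S_i$;*

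(b) *if, along a subsequence, $r_t^i\to0$ and $x_t^i$ Δ-converges to $z$, then $z\in S_i$.*

*Proof.* We omit the index $i$. With $g=\max\{g_1,g_2\}$, condition (B3) gives $E_t\le g\,r_t$. Hence $\mu_t\ge\min\{\mu_1,\alpha/(2g)\}$. Since $\mu_{t+1}\le\mu_t+\sigma_t$, the step sizes converge to a positive limit. Also $2\mu_{t+1}E_t\le\alpha r_t$. Therefore $2\mu_tE_t\le(1-c)r_t$ for all large $t$. By (7), for every $y$,

$$\begin{aligned}2\mu_t[\Upsilon(x_t,w_t)-\Upsilon(x_t,v_t)]&\ge r_t-d^2(x_t,w_t),\\ 2\mu_t[\Upsilon(v_t,y)-\Upsilon(v_t,w_t)]&\ge d^2(x_t,w_t)+d^2(w_t,y)-d^2(x_t,y).\end{aligned}$$

Adding these inequalities, we obtain for large $t$

$$2\mu_t\Upsilon(v_t,y)\ge c\,r_t+d^2(w_t,y)-d^2(x_t,y). \tag{9}$$

For $y\in S$ the left side is nonpositive by (B4), which proves (a). Along the subsequence in (b), the right side tends to $0$ and $v_t$ Δ-converges to $z$. So (B2) gives $\Upsilon(z,y)\ge0$ for every $y$. □

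For $q\in\Gamma$ define

$$D(q)=d^2(o,q),\qquad L_t(q)=d^2(u_t,q)+\sum_{i=1}^md^2(x_t^i,P_iq).$$

We use the notation $D$ on all of $\mathcal H$, and define $\hat L_{t+1}(q)$ in the same way from $\hat u_{t+1}$ and $\hat x_{t+1}^i$.

**Lemma 3.3.** *For $t\ge t_0$ and $q\in\Gamma$,*

$$\hat L_{t+1}(q)\le L_t(q)-c\,r_t+\beta_t\big[\Phi(q)-(1-2\beta_t)V_t\big]+\beta_t\varepsilon_t\big[D(q)-(1-\beta_t)D(p_t^m)\big]. \tag{10}$$

*Proof.* Fix $i$ and write $p=p_t^{i-1}$, $w=w_t^i$, $s=P_iq$ and $\beta=\beta_t$. Using (4) twice and then (5), we get

$$\begin{aligned}d^2(p_t^i,q)+d^2(\hat x_{t+1}^i,s)&\le(1-\beta)[d^2(p,q)+d^2(w,s)]+\beta[d^2(w,q)+d^2(p,s)]-2\beta(1-\beta)d^2(p,w)\\&\le d^2(p,q)+d^2(w,s)+\beta\big[d^2(q,s)-(1-2\beta)d^2(p,w)\big].\end{aligned}$$

Apply Lemma 3.2(a) and sum over $i$. The terms $d^2(p_t^i,q)$ telescope, leaving

$$d^2(p_t^m,q)+\sum_id^2(\hat x_{t+1}^i,P_iq)\le L_t(q)-c\,r_t+\beta\big[\Phi(q)-(1-2\beta)V_t\big].$$

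Finally, $P_\Gamma$ does not increase the distance to $q$, and $\varepsilon_t\le1$. So (4) gives

$$d^2(\hat u_{t+1},q)\le d^2(p_t^m,q)+\beta\varepsilon_t\big[D(q)-(1-\beta)D(p_t^m)\big].\qquad\square$$

Put $\Psi=\Phi+\varepsilon D$. If $\varepsilon>0$, this function has a unique minimizer on $\Gamma$.

**Lemma 3.4.** *Suppose that one of the following holds.*

(A) *$\varepsilon>0$, and $Q$ consists of the minimizer of $\Psi$ on $\Gamma$.*

(B) *$\varepsilon=0$, $\Omega\cap\Gamma\ne\emptyset$, and $Q=\{P_{\Omega\cap\Gamma}\,o\}$.*

(C) *$\varepsilon=0$, $\Omega\cap\Gamma=\emptyset$, the set $Q=\Lambda$ is nonempty and bounded, and $\mathcal H$ is proper or CAT($\kappa$) with $\kappa<0$.*

*Then there are only finitely many restarts, $L_t:=\inf_{q\in Q}L_t(q)\to0$, and $r_t\to0$.*

*Proof.* In each case $Q$ is bounded and $\Phi$ has a constant value $\Phi_Q$ on $Q$. With $D_Q=\sup_QD$, we have $\Phi_Q+\varepsilon D_Q=\min_\Gamma\Psi$. Put $\hat L_{t+1}=\inf_{q\in Q}\hat L_{t+1}(q)$. Taking infima shows that (10) holds with $\hat L_{t+1},L_t,\Phi_Q,D_Q$ in place of the values at $q$. In particular,

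$$\hat L_{t+1}+c\,r_t\le L_t+\beta_t(\Phi_Q+D_Q)\qquad(t\ge t_0). \tag{11}$$

*Claim.* For all $M>\zeta>0$ there are $T$ and $\gamma>0$ such that

$$t\ge T\ \text{ and }\ \zeta\le L_t\le M\quad\Longrightarrow\quad\hat L_{t+1}\le L_t-\gamma\beta_t\varepsilon_t. \tag{12}$$

Suppose that the claim fails. Then there is a subsequence along which $\zeta\le L_t\le M$ and $\hat L_{t+1}\ge L_t-\gamma_t\beta_t\varepsilon_t$, where $\gamma_t\to0$. All limits in the proof of the claim are taken along this subsequence. The points $u_t$ and $x_t^i$ are bounded along it, and (10) gives

$$\frac{c\,r_t}{\beta_t}+(1-2\beta_t)V_t+\varepsilon_t(1-\beta_t)D(p_t^m)\le\Phi_Q+\varepsilon_t(D_Q+\gamma_t). \tag{13}$$

Hence $r_t\to0$ and $V_t$ is bounded. It follows that $d(x_t^i,w_t^i)\to0$ and $d(u_t,p_t^i)\le m\beta_t\sqrt{V_t}\to0$.

Passing to a further subsequence, we may assume that $u_t$ Δ-converges to some $z\in\Gamma$, that each $x_t^i$ Δ-converges to some $z^i$, and that

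$$d(u_t,z)\to h,\qquad d(x_t^i,z^i)\to h_i,\qquad d(u_t,x_t^i)\to a_i,\qquad D(u_t)\to\bar D .$$

By Lemma 3.2(b), $z^i\in S_i$. By Lemma 2.2,

$$a_i\ge d(z,z^i)\ge d(z,S_i),\qquad\bar D\ge D(z)+h^2 .$$

Letting $t\to\infty$ in (13), we obtain

$$\Psi(z)+\varepsilon h^2\le\sum_ia_i^2+\varepsilon\bar D\le\min_\Gamma\Psi\le\Psi(z).$$

Equality holds throughout. Thus $z$ minimizes $\Psi$ on $\Gamma$, and

$$\varepsilon h^2=0,\qquad z^i=P_iz,\qquad a_i=d(z,z^i). \tag{14}$$

We now check that $z\in Q$ and $h=0$ in each case.

- In case (A), both follow at once.
- In case (B), $z\in\Omega\cap\Gamma$ and $\Phi_Q=0$. Drop the first two terms of (13) and divide by $\varepsilon_t$. In the limit, $D(z)+h^2\le\bar D\le D_Q$. This forces $z=P_{\Omega\cap\Gamma}\,o$ and $h=0$.
- In case (C), $z\in\Lambda=Q$. If $\mathcal H$ is proper, then $h=0$. Otherwise, since $z\notin\Omega$, some $i$ has $z\ne z^i$. The equality $a_i=d(z,z^i)$ and Lemma 2.2(iii) then give $h=0$.

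So $u_t\to z$. By Lemma 2.2(i),

$$a_i^2=\lim d^2(x_t^i,z)\ge d^2(z^i,z)+h_i^2,$$

and (14) gives $h_i=0$. Therefore $L_t\le L_t(z)\to0$, contradicting $L_t\ge\zeta$. The claim is proved.

By (11), we may enlarge $T$ in (12) so that also

$$\hat L_{t+1}\le L_t+\zeta\qquad\text{for all }t\ge T. \tag{15}$$

*Restarts.* Take $\zeta=1$ and $M=L_1+2$. After a restart the value of $L_t$ is $L_1$. If there were infinitely many restarts, we would have $L_{t_1}=L_1$ for some $t_1\ge T$. By (12), (15) and induction, $L_t\le M$ and $\hat L_{t+1}\le M$ for all $t\ge t_1$. The points tested in Step 4 would then stay in a fixed bounded set while $N\to\infty$, a contradiction. So there are finitely many restarts. Consequently the iterates are bounded, and $L_{t+1}=\hat L_{t+1}$ for large $t$.

*Convergence.* Fix $\zeta>0$ and take $M>\max\{\zeta,\sup_tL_t\}$, with $T$ beyond the last restart. Since $\sum\beta_t\varepsilon_t\ge\sum\beta_t\delta_t=\infty$, (12) shows that $L_t<\zeta$ for some $t\ge T$. From then on, (12) and (15) keep $L_t\le2\zeta$. Hence $L_t\to0$, and $r_t\to0$ by (11). □

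**Theorem 3.5.** *Let $\Upsilon_1,\dots,\Upsilon_m$ satisfy (B1)–(B4) on a Hadamard space $\mathcal H$, let every $S_i$ be nonempty, and let $\Gamma\subset\mathcal H$ be nonempty, closed and convex. The sequence $\{u_t\}$ of Algorithm 3.1 has the following properties.*

(i) *If $\Omega\cap\Gamma\ne\emptyset$, then $u_t$ converges strongly to $q=P_{\Omega\cap\Gamma}\,o$.*

(ii) *If $\Gamma$ is bounded and $\eta>0$, then $u_t$ converges strongly to a point $q\in\Gamma$ with*

$$\Phi(q)\le(1+\eta)\min_\Gamma\Phi .$$

*Moreover, $\varepsilon_t\to0$ if and only if $\Omega\cap\Gamma\neq\emptyset$.*

(iii) *If $\eta=0$, $\mathcal H$ is CAT($\kappa$) with $\kappa<0$, and $\Lambda\ne\emptyset$, then $u_t$ converges strongly to $q=P_\Lambda o$.*

(iv) *If $\eta=0$, $\mathcal H$ is proper, and $\Lambda$ is nonempty and bounded, then $d(u_t,\Lambda)\to0$.*

*In (i)–(iii), both $x_t^i$ and $w_t^i$ converge strongly to $P_iq$ for every $i$.*

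*Proof.* Suppose first that $\varepsilon>0$. Then $\lambda>0$ by (8), so $\Gamma$ is bounded. Let $q$ minimize $\Psi$ on $\Gamma$. By Lemma 3.4(A), we have $u_t\to q$, $x_t^i\to P_iq$ and $r_t\to0$. Hence $w_t^i\to P_iq$, $p_t^i\to q$ and $V_t\to\Phi(q)$. Passing to the limit in (8) gives $\varepsilon\le\lambda\Phi(q)$. For every $y\in\Gamma$, it follows that

$$\Phi(q)\le\Psi(q)\le\Psi(y)\le\Phi(y)+\varepsilon R^2\le\Phi(y)+\frac{\eta}{1+\eta}\Phi(q).$$

Therefore

$$0<\varepsilon/\lambda\le\Phi(q)\le(1+\eta)\min_\Gamma\Phi. \tag{16}$$

In particular, $\varepsilon>0$ implies $\Omega\cap\Gamma=\emptyset$.

(i) By the last observation $\varepsilon=0$, so Lemma 3.4(B) applies.

(ii) We show that $\varepsilon=0$ implies $\Omega\cap\Gamma\ne\emptyset$. Since $\lambda>0$ and every $\delta_t$ is positive, (8) shows that $\varepsilon=0$ forces $V_t+r_t\to0$ along a subsequence. Along it, $d(u_t,x_t^i)\to0$ for every $i$. As $\Gamma$ is bounded, a further subsequence of $\{u_t\}$ Δ-converges to some $z\in\Gamma$, and so does each $\{x_t^i\}$. Lemma 3.2(b) gives $z\in\Omega$. This proves the stated equivalence. The convergence and the estimate follow from (i) when $\varepsilon=0$, and from the first paragraph when $\varepsilon>0$.

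(iii), (iv) Here $\varepsilon_t=\delta_t\to0$. If $\Omega\cap\Gamma\ne\emptyset$, this set equals $\Lambda$ and (i) applies. Otherwise we use Lemma 3.4(C), noting that in (iii) the set $\Lambda$ is a single point by Lemma 2.4.

In (i)–(iii) we have $Q=\{q\}$, so the last assertion follows from $L_t\to0$ and $r_t\to0$. □

With $\Gamma=\mathcal H$ and $\eta=0$, part (i) gives strong convergence under exactly the hypotheses of Theorem 1.1. On a bounded feasible set, Lemma 2.3 removes every solvability assumption.

**Corollary 3.6.** *Let $\Gamma=\mathcal H$ be a bounded Hadamard space, and let $\Upsilon_1,\dots,\Upsilon_m$ satisfy (B1)–(B4). For each $\eta>0$, Algorithm 3.1 converges strongly to a point $q$ with $\Phi(q)\le(1+\eta)\min\Phi$. If $\mathcal H$ is CAT($\kappa$) with $\kappa<0$, this also holds for $\eta=0$.*

**Remark 3.7.** Step 1 enters the proof only through Lemma 3.2 and the bound $d^2(x_t^i,w_t^i)\le2r_t^i$. Hence any $S_i$ may be replaced by the nonempty fixed point set of a quasi-nonexpansive map $T_i$, which is closed and convex. We require that $T_i$ fix the Δ-limit of every Δ-convergent sequence $\{y_n\}$ with $d(y_n,T_iy_n)\to0$. One then takes $w_t^i=\frac12x_t^i\oplus\frac12T_ix_t^i$ and $r_t^i=d^2(x_t^i,w_t^i)$, and (4) gives Lemma 3.2(a).

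## 4. Examples

The examples in this section are analytic. The first shows that the method of Theorem 1.1 does need a common solution.

**Example 4.1.** On $\mathcal H=\Gamma=\mathbb R$, let $\Upsilon_i(x,y)=\psi_i(y)-\psi_i(x)$, where $\psi_1(x)=\frac12(x-1)^2$ and $\psi_2(x)=\frac12(x+1)^2$. Then $\Lambda=\{0\}$. In the method of [1] the step sizes never decrease, and

$$|w_{t+1}-u_t|=\frac{\mu_t}{1+\mu_t}(1+|u_t|)\ge\frac{\mu_1}{1+\mu_1}.$$

If either $\{u_t\}$ or $\{w_t\}$ converged, the left side would tend to zero. So neither converges. Algorithm 3.1 with $\eta=0$ converges to $0$ by Theorem 3.5(iv).

We next show that the restrictions in Theorem 3.5 belong to the problem itself. Let $\mathcal H=\Gamma$ be $\mathbb R^3$ or $\ell^2$. Call $F:\mathcal H\to\mathcal H$ *admissible* if it is monotone and 1-Lipschitz, has a zero, and maps weakly convergent sequences to strongly convergent ones. An *admissible system* is a pair $\Upsilon_i(x,y)=\langle F_i(x),y-x\rangle$, $i=1,2$, with admissible $F_i$. It satisfies (B1)–(B4), and $S_i=F_i^{-1}(0)$.

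At stage $n$, a *deterministic black-box method* chooses a point $y_n$, receives $F_1(y_n)$ and $F_2(y_n)$, and outputs an iterate $u_n$. Its choices may be arbitrary functions of the answers received so far. An answer determines the whole function $\Upsilon_i(y_n,\cdot)$, so Algorithm 3.1 is such a method, with its iterates repeated as necessary. We use a resisting oracle in the sense of Nemirovsky and Yudin [15].

**Lemma 4.2.** *Suppose that, on receiving each query $y_n$, we choose a nonempty closed convex set $C_n$ defined by conditions on finitely many coordinates, with $y_n\notin C_n$ and $C_1\supset C_2\supset\cdots$. Each query can be answered immediately so that, if $C=\bigcap_nC_n\ne\emptyset$, all answers are values of one admissible map $F$ with $F^{-1}(0)=C$.*

*Proof.* Write $\operatorname{prox}_\psi y$ for the minimizer of $\psi+\frac12\|\cdot-y\|^2$. Put $\psi_0=0$, and suppose that $\psi_j$ and $p_j$ have been constructed with $\psi_j(p_j)>0$ for $1\le j<n$. Choose $c_n\in(0,1/n]$ such that $c_nd^2(p_j,C_n)\le\psi_j(p_j)$ for these $j$. Put

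$$\psi_n=\max\{\psi_{n-1},\,c_nd^2(\cdot,C_n)\},\qquad p_n=\operatorname{prox}_{\psi_n}y_n,$$

and answer $y_n-p_n$. Since $0\le\psi_n\le d^2(\cdot,C_n)$, we have $\partial\psi_n=\{0\}$ on $C_n$. So $p_n\in C_n$ would imply $y_n=p_n\in C_n$. Hence $\psi_n(p_n)>0$, and the construction continues.

The function $\psi=\sup_n\psi_n$ is convex and lower semicontinuous, vanishes exactly on $C$, and satisfies

$$\psi_n\le\psi\le\psi_n+\tfrac1nd^2(\cdot,C),\qquad\psi(p_n)=\psi_n(p_n).$$

Therefore $\operatorname{prox}_\psi y_n=p_n$. The map $F=I-\operatorname{prox}_\psi$ is monotone and 1-Lipschitz, has zero set $C$, and reproduces all the answers.

For any $y$, let $p=\operatorname{prox}_\psi y$ and $p'=\operatorname{prox}_{\psi_n}y$. Adding two instances of (7) gives

$$\|p-p'\|^2\le(\psi-\psi_n)(p')\le\tfrac1nd^2(p',C)\le\tfrac1nd^2(y,C).$$

The last step holds because $\operatorname{prox}_{\psi_n}$ is nonexpansive and fixes $C$. Thus $F$ is the limit, uniformly on bounded sets, of the maps $I-\operatorname{prox}_{\psi_n}$. Each of these depends continuously on finitely many coordinates, so $F$ is admissible. □

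**Theorem 4.3.** *For every deterministic black-box method on the indicated space, the following hold.*

(a) *In $\mathbb R^3$ there is an admissible system, with $\Lambda$ nonempty and contained in the ball $B(0,2)$, on which $\{u_n\}$ does not converge to a point of $\Lambda$.*

(b) *In $\mathbb R^3$, for every $\eta\ge0$, there is an admissible system with $\Lambda\ne\emptyset$ on which $\{u_n\}$ does not converge to a point $q$ with $\Phi(q)\le(1+\eta)\min\Phi$.*

(c) *In $\ell^2$ there is an admissible system for which $\Lambda$ is a single point of $B(0,2)$, and $\{u_n\}$ does not converge strongly to it.*

*Proof.* Write points as $(a,b,\xi)$ with $b,\xi\in\mathbb R$. Here $a\in\mathbb R$ in (a) and (b), and $a\in\ell^2$ in (c). Take $F_1(a,b,\xi)=(0,b,0)$, so that $S_1=\{b=0\}$. Then $\Lambda$ consists of the points $(a,b/2,\xi)$ for which $(a,b,\xi)$ minimizes $|b|$ on $S_2$.

We construct $F_2$ by Lemma 4.2, with $C_n=K_n\times I_n$. The $I_n\subset[0,1]$ are nested nondegenerate closed intervals of length at most $2^{-n}$, chosen so that $I_n$ misses the last coordinate of $y_n$. They shrink to a point $\xi_*$. The sets $K_n$ are chosen in phases $k=1,2,\dots$. When an output $u_n$ ends a phase, the next phase begins at stage $n+1$. In all three constructions the $K_n$ are nested and contain $(0,2)$. Hence the lemma applies, and $S_2=(\bigcap_nK_n)\times\{\xi_*\}$.

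(a) Put $a^{(k)}=a$ for odd $k$ and $a^{(k)}=1-a$ for even $k$. In phase $k$ use

$$K_n=\{(a,b):0\le a\le1,\ b\ge2-2^{-k-1}(1+a^{(k)})\}.$$

End the phase when an output has $a^{(k)}>2/3$.

If phase $k$ never ends, the unique least-squares solution has $a^{(k)}=1$, and the outputs do not converge to it. If every phase ends, then $\Lambda=[0,1]\times\{1\}\times\{\xi_*\}$. The first coordinate of $u_n$ is infinitely often above $2/3$ and infinitely often below $1/3$, so $\{u_n\}$ diverges. In both cases $\Lambda\subset[0,1]^3$.

(b) In phase $k$ use $K_n=\{(a,b):a\ge0,\ b\ge1-a/k\}$. End the phase when an output has $a>k-1$.

If phase $k$ never ends, then $\min\Phi=0$ and every zero of $\Phi$ has $a\ge k$. The outputs do not converge to such a point. If every phase ends, the outputs are unbounded, while $S_2=[0,\infty)\times[1,\infty)\times\{\xi_*\}$ and $\Lambda\ne\emptyset$.

(c) Suppose that phase $k$ begins at stage $j$. At stage $n$ of this phase use

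$$K_n=\{(a,b):0\le a_j\le1,\ \ a_l=0\text{ for }l\le n,\ l\ne j,\ \ b\ge2-2^{-k-1}(1+a_j)\}.$$

End the phase when an output has $a_j>1/2$.

If the phase never ends, the unique least-squares solution is $(e_j,1-2^{-k-1},\xi_*)$, where $e_j$ is the $j$th unit vector. The outputs do not converge to it. If every phase ends, the unique least-squares solution is $(0,1,\xi_*)$, while infinitely many outputs have $\|a\|>1/2$. □

Part (a) shows that the factor $1+\eta$ in Theorem 3.5(ii) cannot be replaced by $1$, and that Theorem 3.5(iii) fails for $\kappa=0$. Part (b) shows that boundedness of $\Gamma$ cannot be omitted from (ii). Part (c) shows that properness cannot be omitted from (iv).

## 5. Conclusion

For systems of individually solvable equilibrium problems satisfying (B1)–(B4), a strongly convergent parallel extragradient method does not require a common solution. On a bounded region of any Hadamard space, Algorithm 3.1 converges strongly to a point whose least-squares value is within any prescribed factor $1+\eta>1$ of the minimum. Under a negative upper curvature bound, it converges strongly to an exact least-squares solution whenever one exists. Theorem 4.3 shows that no deterministic black-box method has the latter guarantee in all Hadamard spaces. Our results are qualitative, and we do not obtain rates of convergence.
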